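# Subexponential Conical Hulls at High Precision, with an Application to Approximate Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling algorithms for the conical hull problem run in time polylogarithmic in the size of a low-rank dataset, provided that the extreme rows are easy to sample. We drop this assumption and ask for a cone with nonnegative generators that nearly contains every row. For a nonnegative matrix of rank $k$, a net achieves relative error $\epsilon$ with $(1/\epsilon)^{O(k)}$ generators. We prove that $\exp(\tilde O(k^{2/3})\log^{4/3}(2/\epsilon))$ generators suffice. This is subexponential in $k$ even at inverse quasi-polynomial error. With length-square sampling, the cone can be computed in time polynomial in this bound and the condition number, and polylogarithmic in size. We also obtain a subexponential nonnegative factorization with small error in every entry. Its proof shows that a Boolean function of approximate rank $r$ has randomized communication complexity $\tilde O(r^{2/3})$, improving the linear bound. For conical hulls, and for the underlying inner product problem, the exponent $2/3$ cannot be lowered below $1/2$.

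## 1 Introduction

Matrix factorization and many latent variable models express data as nonnegative combinations of a few components. Zhou, Bilmes and Guestrin [2] reduced such tasks to the general minimum conical hull problem, which asks for a small cone containing every data point. Du, Hsieh, Liu and Tao [1] sought to solve it in time polylogarithmic in the size of a low-rank input. Their post-selection step assumes that the extreme row of each projection has sampling probability, and a probability gap, at least inverse polylogarithmic in size.

Low rank does not guarantee this, since an extreme row may never appear in a small sample. For well-conditioned data, however, a sample does reveal the row space. One can therefore try to cover *all* nonnegative vectors in that space. A net does so with exponentially many generators in the rank $k$. The basic question is whether that many are needed.

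We show that they are not, even at high precision. For every nonnegative matrix of rank $k$, there are
$$\exp\big(\tilde O(k^{2/3})\log^{4/3}(2/\epsilon)\big)$$
nonnegative vectors whose cone is within relative distance $\epsilon$ of every row (Theorem 6). No separability is assumed. These vectors can be found in time polylogarithmic in size (Theorem 4). For matrices with entries in $[0,1]$, inner dimension $\exp(\tilde O((k/\epsilon)^{2/3}))$ suffices for error $\epsilon$ in every entry (Theorem 7).

The construction has two ingredients. The first is an unbiased estimator of a row, described by about $k^{2/3}$ bits on each cell of a partition of the columns. The second is a recursive post-selection rule. It keeps the coordinates on which the estimator is safely positive, which carry about half of the mass or more. It then recomputes the geometry on the remaining coordinates. The remaining mass halves at each level, so high precision is cheap.

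The estimator is also a communication protocol. It gives a sublinear upper bound on randomized communication in terms of approximate rank (Corollary 8). To our knowledge, such a bound was previously available only for quantum protocols.

**Related Work.**

1. The sublinear algorithms in [1,3] use the sampling framework of [4,5] and rely on separability and probability gaps. The general factorization algorithms of [6] take time at least exponential in the target inner dimension. Our generators need not be data points, and we do not minimize their number for the given instance.
2. Approximate nonnegative rank has been studied in the entrywise, $\ell_1$ and Frobenius norms [7,8,9], mainly through lower bounds and characterizations. We know no earlier general bound subexponential in the rank for entrywise error, or for arbitrary inverse polynomial error. The square-root bounds of Lovett and his successors [10,11,12] require Boolean, integer or separated entries.
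3. For approximate rank $r$, Gál and Syed [13] give classical protocols with $O(r)$ bits and quantum protocols with $O(\sqrt r\log r)$ qubits. Chattopadhyay, Mande and Sherif [14] give functions requiring $\Omega(r^{1/4})$ bits. Andoni, Błasiok and Filtser [15] study inner product estimation in normed spaces and give efficient protocols for symmetric norms.
4. The link between unbiased protocols and nonnegative factorizations is due to Faenza et al. [16]. We also use Maurey's empirical method [17] and the geometric estimates in Section 2.3.

Section 2 defines the problem. Section 3 describes the algorithm and its cost. Section 4 states the approximation guarantees and lower bounds, and Section 5 concludes. Proofs are in the appendices.

## 2 Problem Setup

### 2.1 Notations

We assume $k\ge2$ and $0<\epsilon<1$. The letters $C,c$ denote positive universal constants that may change between occurrences. The notation $\tilde O$ hides powers of $\log k$ only. We write $t_+=\max(t,0)$ and $t_-=\max(-t,0)$. An unmarked norm is Euclidean. The condition number of a rank-$k$ matrix is $\kappa=\sigma_1/\sigma_k$.

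For $A\subset\mathbb R^d$, the polar is $A^\circ=\{b:\langle a,b\rangle\le1\ \forall a\in A\}$. The Gaussian width is $\omega(A)=\mathbb E\sup_{a\in A}\langle g,a\rangle$, where $g$ is standard Gaussian. A convex body is *isotropic* if its uniform distribution has mean zero and identity covariance. For a sufficiently large $C$, put
$$K_*=\exp\big(Ck^{2/3}\log^C(2k)\,\log^{4/3}(2/\epsilon)\big).$$

### 2.2 Approximate conical hull problem

**Definition 1.** Let $X\in\mathbb R_+^{n\times m}$ and $p\in\{1,2\}$. A matrix $Y\in\mathbb R_+^{K\times m}$ is an *$\epsilon$-hull of $X$ in $\ell_p$* if, for every row $x$ of $X$, some nonnegative combination $y$ of the rows of $Y$ satisfies $\|x-y\|_p\le\epsilon\|x\|_p$.

Nonnegativity of $Y$ is what makes its rows valid components. For $p=1$, if the rows of $X$ are distributions, each is within total variation $\epsilon$ of a mixture of $K$ fixed distributions.

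Generators outside the dataset are necessary. Consider the rank-$k$ matrix with rows $(\mathbf 1+u,\mathbf 1-u)$ for $u\in\{\pm1\}^{k-1}$. Each row has at least a $1/(k-1)$ fraction of its mass on the zeros of any other row. So for $\epsilon<1/k$, an $\epsilon$-hull in $\ell_1$ made of data rows needs all $2^{k-1}$ of them.

### 2.3 Tools from convex geometry

**Proposition 2 (Known estimates).** Let $A\subset\mathbb R^d$ be a convex body.

1. (Sudakov; see [18].) Every $t$-separated subset of $A$ has at most $\exp(C\omega(A)^2/t^2)$ points.
2. (Figiel, Tomczak-Jaegermann and Pisier; see [18].) If $A=-A$, some invertible linear image of $A$ satisfies $\omega(A)\,\omega(A^\circ)\le Cd\log(2d)$.
3. (E. Milman [19]; Bizeul and Klartag [20].) If $A$ is isotropic, not necessarily symmetric, then $\omega(A)\le Cd\log^C(2d)$ and $\omega(A^\circ)\le C\log^C(2d)$.

Nonnegativity is a one-sided constraint, so the high-precision results use part 3. The entrywise and communication upper bounds use only the classical parts 1 and 2.

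## 3 Main Algorithm

### 3.1 The quantization subroutine

A *box* is a translate of a rotated cube.

**Lemma 3.** Let $d\le k$, and let $A,B\subset\mathbb R^d$ be convex bodies containing the origin. Suppose $\omega(A)\omega(B)\le W$, where $W\ge k$. For $0<\delta\le1$, put
$$D=C\,(W\log k/\delta)^{2/3}.$$
There are at most $e^D$ boxes $Q_s$ covering $B$, each with a family $\Phi_s$ of at most $e^D$ affine functions, with the following property. For every $a\in A$ and every $s$, there is a random $\varphi\in\Phi_s$ such that, for all $b\in Q_s$ and $u\ge0$,
$$\mathbb E\varphi(b)=\langle a,b\rangle,\qquad \Pr\big(|\varphi(b)-\langle a,b\rangle|\ge u\big)\le2e^{-u^2/\delta^2}.\tag{1}$$

For $d=0$ we use one box and the zero function. The proof is in Appendix A.

### 3.2 The implementation of the algorithm

*Preprocessing step.* Delete the zero columns. Choose positive weights $w_j$ such that every $x$ in the row space satisfies
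$$|x_j|\le w_j\|x\|_p,\qquad\text{where }\|w\|_p\le2k.\tag{2}$$
For example, take an Auerbach basis $z_1,\dots,z_k$ of the row space in $\ell_p$. These are unit vectors whose coefficient functionals have norm one. Then $w_j=\sum_i|z_i(j)|$ works.

Let $V$ be spanned by $\mathbf 1$ and the coordinatewise quotients $x/w$. Set
$$\nu_j=\frac{w_j^p}{\|w\|_p^p},\qquad \eta=\frac14\Big(\frac{\epsilon}{2k}\Big)^p,\qquad \ell=\lceil\log_2(1/\eta)\rceil,\qquad\theta=\frac{\eta^2}{\ell^2}.$$
Define $\delta$ by $2e^{-1/(64\delta^2)}=\theta$.

*Divide step.* The algorithm builds a tree whose nodes are nonempty sets $J$ of columns. Let $\nu_J$ be $\nu$ conditioned on $J$, and let
$$P_J=\{f\in V|_J:\ f\ge0,\ \mathbb E_{\nu_J}f=1\}.$$
This is a polytope of dimension $d\le k$ that contains $\mathbf 1$. Its centroid $h$ lies in its relative interior, so $h$ is positive and has mean one.

Parametrize $P_J$ affinely by an isotropic body $A\subset\mathbb R^d$. If $f$ corresponds to $a\in A$, then
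$$f_j=h_j\,(1+\langle a,b_j\rangle)\tag{3}$$
for fixed vectors $b_j$. Since $f\ge0$, every $b_j$ lies in $B=-A^\circ$. By Proposition 2(3), Lemma 3 applies with $W=\tilde O(k)$.

Discard the columns with $h_j>\ell/\eta$. Assign each other column to the first box containing $b_j$. This gives disjoint cells $J_s\subseteq J$.

*Conquer step.* For every $s$ and every pair $\varphi,\varphi'\in\Phi_s$, define a selected set and a generator:
$$G=\{j\in J_s:1+\varphi(b_j)\ge\tfrac14\},\qquad g_j=h_j\,(1+\varphi'(b_j))_+\,\mathbb 1[j\in G].\tag{4}$$
The set $J_s\setminus G$, if nonempty, becomes a child of $J$. One function selects the coordinates and the other supplies their values, so selection does not bias the values.

> **Algorithm 1.**
> 1. Compute $w$, $\nu$ and $V$. Make the set of all columns the root.
> 2. For levels $1,\dots,\ell$, apply the divide and conquer steps to every node of that level.
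> 3. Output all vectors $(w_jg_j)_j$ as the rows of $Y$.

### 3.3 Computation complexity of the algorithm

We use the length-square sampling model of [1,5]. In $\operatorname{polylog}(nm)$ time, one can read an entry, a row norm or $\|X\|_F$. In the same time, one can sample a row, or an entry within a row, with probability proportional to its squared norm. Real arithmetic has unit cost.

**Theorem 4.** Let $X\in\mathbb R_+^{n\times m}$ have rank $k$ and condition number at most $\kappa$. Given $k,\kappa,\epsilon$ and length-square sampling access, one can compute, with probability at least $0.9$, a description of an $\epsilon$-hull $Y$ of $X$ in $\ell_2$ with at most $K_*$ rows. The construction, and each subsequent query to an entry of $Y$, take time
$$\operatorname{poly}(K_*,\kappa)\operatorname{polylog}(nm).$$

The guarantee covers every row of $X$, including rows the algorithm never sees.

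## 4 Correctness of the Algorithm

The main step is the following property of the generators (4).

**Proposition 5.** For every $x\in V\cap[0,1]^m$, some nonnegative combination $y$ of the vectors $g$ satisfies
$$y_j\le x_j+\eta\quad\text{for all }j,\qquad \mathbb E_\nu|x-y|\le3\eta.$$

**Theorem 6 (High precision).** For $p\in\{1,2\}$, every nonnegative matrix of rank $k$ has an $\epsilon$-hull in $\ell_p$ with at most $K_*$ generators. The same guarantee holds for every nonnegative vector in its row space.

For any fixed $c>0$, this bound is $e^{o(k)}$ whenever $\log(1/\epsilon)\le k^{1/4-c}$. A single use of Lemma 3 gives a guarantee that involves no averaging over columns.

**Theorem 7 (Entrywise error).** For every $X\in[0,1]^{n\times m}$ of rank $k$, there are nonnegative matrices $F,Y$ with inner dimension at most $\exp(C(k\log^2k/\epsilon)^{2/3})$ such that
$$X_{ij}\le(FY)_{ij}\le X_{ij}+\epsilon\quad\text{for all }i,j.$$

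The *approximate rank* of a Boolean matrix is the least rank of a real matrix within $1/3$ of it in every entry.

**Corollary 8.** Fix any norm on $\mathbb R^k$. Suppose Alice holds $a$ in its unit ball and Bob holds $b$ in the dual unit ball. With two messages, private coins and $O((k\log^2k/\epsilon)^{2/3})$ bits, Bob can estimate $\langle a,b\rangle$ within $\epsilon$ with probability at least $2/3$. In particular, every Boolean function of approximate rank $r\ge2$ has randomized communication complexity $O(r^{2/3}\log^{4/3}r)$.

The next theorem limits further improvement. In particular, it rules out a polynomial number of generators.

**Theorem 9 (Lower bounds).** For all sufficiently large $k$:

1. Some nonnegative matrix of rank at most $k$ has no $10^{-3}$-hull, in $\ell_1$ or $\ell_2$, with fewer than $e^{c\sqrt k}$ generators.
2. For some norm on $\mathbb R^k$, estimating $\langle a,b\rangle$ within $1/10$ with probability $2/3$ requires $c\sqrt k$ bits, even with public coins and unlimited rounds.

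## 5 Conclusion

Low rank and nonnegativity alone yield a subexponential conical hull that approximates every data point to high precision. Sampling finds this hull without reading the whole dataset. We have not determined the optimal exponent of $k$. Both for hulls at inverse polynomial error and for inner product estimation in general norms, it lies between $1/2$ and $2/3$. Closing this gap is the main open problem.

---

Appendix A proves the quantization lemma and its direct consequences. Appendix B analyzes the post-selection rule, Appendix C gives the sublinear implementation, and Appendix D proves the lower bounds.

## A The Quantization Subroutine

### A.1 Proof of Lemma 3

Rescale $A$ and $B$ by reciprocal factors so that both widths are at most $\sqrt W$. Both bodies contain the origin, so their points have norm at most $\sqrt{2\pi W}$. Put
$$t=(W\delta^2/\log^2k)^{1/6}.$$
Choose maximal $t$-separated sets $A_0\subset A$ and $B_0\subset B$. They are $t$-nets, and by Proposition 2(1) each has at most $\exp(CW/t^2)$ points.

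*The boxes.* For a fixed unit vector $v$ and a Haar-random orthogonal matrix $U$, we have $\|Uv\|_\infty\le C\sqrt{\log k/d}$ with probability at least $1/2$. The sphere has a $d^{-1/2}$-net with at most $(3\sqrt d)^d$ points. By a union bound, a random list of $\lceil Ck\log k\rceil$ orthogonal matrices contains, for every net point, a matrix satisfying this inequality. The failure probability is at most $2^{-10k}$. Increasing $C$ extends the property to every unit vector.

For each $U$ in such a list and each $b_0\in B_0$, take the box
$$Q=\{b:\|U(b-b_0)\|_\infty\le Ct\sqrt{\log k/d}\}.$$
These boxes cover $B$.

*The estimator.* Fix a box and $a\in A$. Choose $a_0\in A_0$ with $\|a-a_0\|\le t$. Then $\|U(a-a_0)\|_1\le t\sqrt d$. Hence $a-a_0$ is the mean of a distribution on the $2d$ vectors $\pm t\sqrt d\,U^\top e_i$. Let $q$ be the average of $L$ independent samples from this distribution.

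Independently, round $\langle a,b_0\rangle$ without bias to a neighboring point $\zeta$ of $\delta\mathbb Z$. Define
$$\varphi(b)=\langle a_0+q,\,b-b_0\rangle+\zeta.$$
Its mean is $\langle a,b\rangle$.

For $b\in Q$, each sample has inner product with $b-b_0$ at most $Ct^2\sqrt{\log k}$ in absolute value. The squared ranges of the independent summands of $\varphi(b)$ therefore total at most $Ct^4\log k/L+\delta^2$. For $L=\lceil Ct^4\log k/\delta^2\rceil$, this is at most $2\delta^2$. Hoeffding's inequality gives (1).

*Counting.* Since $|\langle a,b_0\rangle|\le2\pi W$, each box needs at most $|A_0|(2d)^L\cdot CW/\delta$ functions. The logarithms of this number and of the number of boxes are
$$O\Big(\frac W{t^2}+\frac{t^4\log^2k}{\delta^2}+\log\frac W\delta\Big)=O\big((W\log k/\delta)^{2/3}\big).\qquad\blacksquare$$

We record a consequence of (1). Suppose $\psi$ has mean $r\ge0$ and $\Pr(|\psi-r|\ge u)\le2e^{-u^2/\delta^2}$ for all $u\ge0$. Integrating the tail gives
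$$\mathbb E\psi_-\le\tfrac12\mathbb E|\psi-r|\le\delta,\qquad \mathbb E\psi_-\le2\delta e^{-r^2/\delta^2}.\tag{5}$$

### A.2 Proof of Theorem 7 and Corollary 8

Write $X_{ij}=\langle a_i,b_j\rangle$ in $\mathbb R^k$, and let $A=\operatorname{conv}\{\pm a_i\}$. Then $b_j\in A^\circ$. After a change of basis, Proposition 2(2) lets us apply Lemma 3 with $B=A^\circ$, $W=Ck\log(2k)$ and $\delta=\epsilon$.

Assign each column $j$ to a box $s(j)$ containing $b_j$. For each pair $(s,\varphi)$ with $\varphi\in\Phi_s$, let
$$Y_{(s,\varphi),j}=\varphi(b_j)_+\,\mathbb 1[s(j)=s].$$
Let $F_{i,(s,\varphi)}$ be the probability that $a_i$ selects $\varphi$ in box $s$. Then
$$(FY)_{ij}=\mathbb E\varphi(b_j)_+=X_{ij}+\mathbb E\varphi(b_j)_-,$$
and (5) proves Theorem 7.

For Corollary 8, let $A$ be the unit ball and take $\delta=\epsilon/2$. Bob sends the index of a box containing $b$. Alice sends $\varphi$, and Bob outputs $\varphi(b)$. This uses $O(D)$ bits and fails with probability at most $2e^{-4}<1/3$.

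For a Boolean function, an approximating matrix of rank $r$ has entries of absolute value at most $4/3$. Rescale and factor it as above, estimate the required entry within $1/7$, and compare the estimate with $1/2$. $\blacksquare$

## B Recursive Post-selection (Proof of Proposition 5 and Theorem 6)

Fix $x\in V\cap[0,1]^m$. We define a random traversal of the tree, starting with the root active.

At an active node $J$, put $\lambda=\mathbb E_{\nu_J}x\le1$. If $\lambda=0$, then $x$ vanishes on $J$ and we stop there. Otherwise $x|_J/\lambda\in P_J$. Let $a\in A$ be the corresponding point, so that
$$r_j:=\frac{x_j}{\lambda h_j}=1+\langle a,b_j\rangle\ge0.$$
For each cell $J_s$, draw independent $\varphi,\varphi'$ from the distribution for $a$ in Lemma 3. Add $\lambda g$ to the output, with $g$ as in (4), and activate the child $J_s\setminus G$.

Let $y$ be the expected output after $\ell$ levels. It lies in the cone of the generators. Active nodes at one level are disjoint, and each column is selected at most once. Let $\pi_j$ be the probability that column $j$ is selected.

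*The bias on selected columns.* Condition on the traversal reaching a cell containing $j$. Put $\psi=1+\varphi(b_j)$ and $\psi'=1+\varphi'(b_j)$. By independence, the expected contribution of this cell to coordinate $j$ is
$$\Pr(\psi\ge\tfrac14)\,\big(x_j+\lambda h_j\,\mathbb E\psi'_-\big).$$
If $r_j\ge1/8$, then $\mathbb E\psi'_-\le\theta$ by (5). If $r_j<1/8$, then $\Pr(\psi\ge1/4)\le\theta$ by (1), and $\mathbb E\psi'_-\le1$. Moreover, $\lambda h_j\le\ell/\eta$. Summing over the $\ell$ levels gives
$$0\le y_j-\pi_jx_j\le\ell\cdot\frac\ell\eta\cdot\theta=\eta.\tag{6}$$

*The mass passed to children.* The mass of $J$ is $\sum_{j\in J}\nu_jx_j=\lambda\nu(J)$. Since $h$ has mean one,
$$\sum_{j\in J:\ r_j<3/8}\nu_jx_j\le\frac38\lambda\sum_{j\in J}\nu_jh_j=\frac38\lambda\nu(J).$$
A column with $r_j\ge3/8$ passes to a child with probability at most $\theta$. The expected fraction of mass passed on is therefore at most $3/8+\theta\le1/2$. After $\ell$ levels, the expected remaining mass is at most $2^{-\ell}\le\eta$.

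*The discarded mass.* By Markov's inequality, the columns of $J$ with $h_j>\ell/\eta$ have measure at most $\eta\nu(J)/\ell$. Since $x\le1$, the mass discarded over all levels is at most $\eta$.

Thus $\sum_j\nu_j(1-\pi_j)x_j\le2\eta$. Together with (6), this proves Proposition 5. $\blacksquare$

For Theorem 6, let $z\ge0$ be in the row space with $\|z\|_p=1$. By (2), Proposition 5 applies to $x=z/w$. Its pointwise bound gives $|x_j-y_j|\le1$, so
$$\sum_j|z_j-w_jy_j|^p=\|w\|_p^p\,\mathbb E_\nu|x-y|^p\le(2k)^p\,\mathbb E_\nu|x-y|.\tag{7}$$
The right side is at most $\epsilon^p$ whenever $\mathbb E_\nu|x-y|\le4\eta$.

Each node has at most $e^{2D}$ children and $e^{3D}$ generators, so there are $e^{O(D\ell)}$ generators in total. Here $\ell=O(\log(2k/\epsilon))$ and $\delta^{-2}=O(\ell)$. Hence $D\ell=\tilde O(k^{2/3})\,\ell^{4/3}$, which gives the bound $K_*$. $\blacksquare$

## C The Complexity of the Algorithm (Proof of Theorem 4)

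*Finding the row space and weights.* Sample $O(k\kappa^2\log k)$ rows by length-square sampling and rescale them in the usual unbiased way, obtaining $R$. Sample the same order of columns from $R$, obtaining $S$. A column of $R$ is sampled by choosing a uniform row and then sampling an entry.

After whitening, each sampled outer product has norm $O(k\kappa^2)$. The matrix Chernoff bound [21] gives, with probability at least $0.98$,
$$\tfrac12X^\top X\preceq R^\top R\preceq2X^\top X,\qquad \tfrac12RR^\top\preceq SS^\top\preceq2RR^\top.$$
Write $SS^\top=U\Sigma^2U^\top$ with $\Sigma$ of size $k\times k$, and put $Z=\Sigma^{-1}U^\top R$. The rows of $Z$ form a basis of the row space of $X$, and $\frac12I\preceq ZZ^\top\preceq2I$.

Thus $w_j=\sqrt2\,\|Z(:,j)\|$ satisfies (2) for $p=2$. Rejection sampling from the columns of $R$ produces a sample from $\nu$ in $O(\kappa^2)$ expected trials. The elements of $V$ are the linear functions of the features $v_j=(Z(:,j)/w_j,1)$. Each feature is computable from one column of $R$.

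*Reducing the number of columns.* Draw $N=\operatorname{poly}(K_*)$ columns from $\nu$. Build the tree on these samples with uniform weights. At each node, extend $h_j$ and $h_jb_j$ linearly to the span of that node's sampled features.

An arbitrary column is now routed by the same tests. It is discarded at a node if any of the following holds:

- its feature lies outside that span;
- $h_j\notin(0,\ell/\eta]$;
- $b_j$ lies in no box.

Nodes containing no samples are omitted. This defines every generator on every nonzero column, and we set it to zero on the others.

For a rescaled row $x$ of $X$, let $y$ be the combination given by Proposition 5 on the sample. The identity $x_j=\lambda h_j(1+\langle a,b_j\rangle)$ extends to the span by linearity. The proof of (6) therefore applies to every column, so $0\le y\le x+\eta$ everywhere.

Consider all functions $v\mapsto\min(1,|x(v)-y(v)|)$ arising from trees of the allowed size, linear functions $x$, and combinations $y$. Each is computed from $\operatorname{poly}(K_*)$ real parameters by $\operatorname{poly}(K_*)$ arithmetic operations and comparisons. Programs with $P$ parameters and $T$ such operations define classes of VC dimension $O(PT)$ [22]. So this class has pseudo-dimension $\operatorname{poly}(K_*)$, independently of $N$.

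Since $1/\eta\le K_*$, uniform convergence holds within $\eta$, with probability at least $0.98$, for a suitable $N=\operatorname{poly}(K_*)$. Then $\mathbb E_\nu|x-y|\le4\eta$ for all rows simultaneously, and (7) applies.

*Positioning a node.* On the sample, $P_J$ has at most $N$ inequalities. In $L_2(\nu_J)$, it lies between the balls of radii $N^{-1/2}$ and $N^{1/2}$ about $\mathbf 1$ in its affine hull. The rounding algorithm of [23] estimates its covariance within a factor of two, and its centroid within distance $1/2$ in isotropic coordinates. This takes time $\operatorname{poly}(N)$, with failure probability at most $1/(100K_*)$.

An isotropic body contains the unit ball. The recentered body therefore contains half of the original centered body, and the width bounds change only by constants. The approximate center is positive and has mean one, which is all that Appendix B uses. Dividing the body by $\sqrt d$ gives the width normalization of Appendix A.

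*Computing the nets.* For $B_0$, take a maximal $t$-separated subset of the sampled $b_j$, since only these must be covered. We build $A_0$ by repeatedly refining a $2s$-net into an $s$-net.

Let $\Pi$ be Euclidean projection onto $A$, and put $\sigma=s^2/(8\sqrt W)$. For $a\in A$ and $a'=\Pi(a+\sigma g)$, optimality of the projection gives $\|a'-a\|^2\le\sigma\langle g,a'-a\rangle$. Hence
$$\mathbb E\|a'-a\|^2\le\sigma\omega(A)\le s^2/8,$$
so $\|a'-a\|\le s/2$ with probability at least $1/2$. If $\|a-a_0\|\le2s$, Cauchy–Schwarz applied to the Gaussian likelihood ratio gives
$$\Pr\big(\|\Pi(a_0+\sigma g)-a\|\le s/2\big)\ge\tfrac14e^{-\|a-a_0\|^2/\sigma^2}\ge\tfrac14e^{-256W/s^2}.$$

Around each old net point, draw $C(W/s^2+\log K_*)e^{256W/s^2}$ such projections. Take a union bound over an $s/2$-net of the size given by Proposition 2(1). The new points form an $s$-net except with probability $K_*^{-3}$.

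Start from $\{0\}$ and halve $s$ down to $t/2$. There are $O(\log D)$ scales, and the quantities $W/s^2$ sum to $O(D)$. The work is thus $\operatorname{poly}(K_*)$. Finally, keep a maximal $t/2$-separated subset, which is a $t$-net of size $e^{O(D)}$. Computing the projections by convex programming to accuracy $t/100$ changes only the constants.

Draw one list of rotations for each $d\le k$. All remaining operations are enumerations of size $\operatorname{poly}(K_*)$. A union bound, with rejection sampling stopped at a large multiple of its expected cost, gives success probability at least $0.9$. $\blacksquare$

## D Lower Bounds (Proof of Theorem 9)

### D.1 The number of generators

Let $d=\lfloor\sqrt k\rfloor$. Index rows by uniform $u\in\{\pm1\}^d$ and columns by standard Gaussian $g\in\mathbb R^d$. Put $z=\langle u,g\rangle/\sqrt d$ and $M(u,g)=z^2$. This kernel has rank at most $d^2$. Each row has mean $1$ and $L_2$ norm $\sqrt3$.

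To obtain a finite matrix, average over a partition of $\mathbb R^d$ into cells of equal Gaussian measure. Choose the partition so fine that each row changes by at most $10^{-3}$ in $L_1$. Averaging preserves nonnegativity and the rank bound.

Fix $\beta=1/100$.

**Claim.** Suppose $u$ and $g$ are independent, with densities at most $e^{\beta^3d}$ relative to their original laws. Then $\mathbb E\cos2z\ge-e^{-2}-9\beta$.

*Proof.* Let $\mu$ be the new law of $u$. Let $H$ be spanned by the eigenvectors of $\mathbb E_\mu uu^\top$ with eigenvalue above $1/\beta$, and let $P$ project onto $H$. Then $\dim H\le\beta d$.

Under the original laws, Gaussian linearization and $\cosh t\le e^{t^2/2}$ give
$$\mathbb Ee^{\|Pu\|^2/4}=\mathbb Ee^{\langle Pg,u\rangle/\sqrt2}\le\mathbb Ee^{\|Pg\|^2/4}=2^{\dim H/2}.$$
The density bound and Jensen's inequality yield $\mathbb E_\mu\|Pu\|^2\le6\beta d$.

Put $f(g)=\mathbb E_\mu\cos2z$. For standard Gaussian $g$, convexity of the exponential gives
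$$\big|\mathbb E[f\mid Pg]\big|\le\mathbb E_\mu e^{-2(1-\|Pu\|^2/d)}\le e^{-2}+6\beta.$$
Along $H^\perp$, the function $f$ is Lipschitz with constant $L=2/\sqrt{\beta d}$. By Gaussian concentration, $\Delta=\mathbb E[f\mid Pg]-f$ satisfies $\mathbb Ee^{t\Delta}\le e^{t^2L^2/2}$. Under the new law of $g$, Jensen's inequality, optimized over $t>0$, bounds its mean by $L\sqrt{2\beta^3d}\le3\beta$. The claim follows. $\square$

A $10^{-3}$-hull with $K$ generators gives a sum $\hat M$ of $K$ nonnegative product functions. Its rows are within $0.003$ of those of $M$ in $L_1$. In particular, its row means are at most $2$.

Set to zero the columns whose mean $\hat m(g)$ exceeds $2$. The column means of $M$ are $\|g\|^2/d$, so the removed mass is at most
$$2\,\mathbb E(\hat m-1)_+\le2\big(0.003+\sqrt{2/d}\big).$$
For large $d$, the total $L_1$ error is now at most $\beta$.

Write $\hat M$ as a combination of $K$ product probability densities with weights $\alpha_i\ge0$. The bounds on the row and column means show that each factor density is at most $2/\alpha_i$. The terms with $\alpha_i<\beta/K$ have total weight at most $\beta$.

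If $2K/\beta\le e^{\beta^3d}$, the claim applies to all other terms. Under the original laws, this gives
$$\mathbb E[M\cos2z]\ge-(1+\beta)(e^{-2}+9\beta)-2\beta>-0.25.$$
But $z$ is standard normal, so $\mathbb E[z^2\cos2z]=-3e^{-2}<-0.4$. Hence $K\ge e^{c\sqrt k}$. $\blacksquare$

### D.2 Inner product estimation

We use two known results.

- **Correlation testing [24].** Suppose the players hold independent pairs of uniform signs, each pair having correlation $\rho$. The relative entropy of an $L$-bit transcript, relative to its law at correlation zero, is at most $\rho^2L$.
- **Vector contraction [25].** For a $\Lambda$-Lipschitz function $\Psi$, vectors $v_j^\alpha$ and independent random signs $\xi$,
$$\mathbb E\sup_\alpha\sum_j\xi_j\Psi(v_j^\alpha)\le\sqrt2\Lambda\,\mathbb E\sup_\alpha\sum_{j,\tau}\xi_{j\tau}v_{j\tau}^\alpha.$$

Let $n=\lceil e^{\sqrt k}\rceil$ and $\rho=k^{-1/4}/2$. Draw $b_1,\dots,b_n$ independently and uniformly from $\{\pm1\}^k$. Consider the norm
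$$|||a|||=\frac{\max\{\|a\|_\infty,\ \max_j|\langle a,b_j\rangle|\}}{2k^{3/4}}.$$
Choose an index $j$ and a bit $\sigma$ uniformly. Bob receives $b_j/(2k^{3/4})$, which lies in the dual unit ball. Alice receives $a\in\{\pm1\}^k$ with independent coordinates and mean $\sigma\rho b_j$.

For $j'\ne j$, Hoeffding's inequality gives $\Pr(|\langle a,b_{j'}\rangle|>2k^{3/4})\le2e^{-2\sqrt k}$. So with probability $1-o(1)$, over the list and the inputs, $|||a|||\le1$ and the players' inner product is $\sigma/4+o(1)$.

Suppose every norm admits a protocol with $c\sqrt k$ bits. Then for each list there is a deterministic protocol for guessing $\sigma$, with success probability at least $2/3-o(1)$ on average over lists. For small $c$, we may arrange that the players alternate bits, that the length is $L=\lfloor\sqrt k/10\rfloor$, and that the last bit is the guess.

A strategy $\alpha$ for Alice assigns to each transcript $\tau\in\{0,1\}^L$ the set $S_\tau$ of her inputs consistent with it. Put
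$$v^\alpha_\tau(b)=\Pr(a\in S_\tau\mid\sigma=\tau_L,\ b).$$
Bob's best success probability on $b$ is $\Psi(v^\alpha(b))$. Here $\Psi(v)$ is the maximum, over his strategies, of half the sum of the coordinates consistent with that strategy. This fixed function is $2^{L/2}$-Lipschitz.

Given $\sigma$ and $b_j$, the density of $a$ relative to the uniform law has second moment at most $(1+\rho^2)^k$. Bounding an $L_1$ norm by an $L_2$ norm gives
$$\mathbb E\sup_S\frac1n\sum_j\xi_j\Pr(a\in S\mid\sigma,b_j)\le\sqrt{(1+\rho^2)^k/n}\le e^{-3\sqrt k/8}.$$
Symmetrization and vector contraction now yield
$$\mathbb E\sup_\alpha\Big[\frac1n\sum_j\Psi(v^\alpha(b_j))-\mathbb E_b\Psi(v^\alpha(b))\Big]\le C\,2^{3L/2}e^{-3\sqrt k/8}=o(1).$$
Thus some $L$-bit protocol guesses $\sigma$ with probability at least $0.6$ when $b$ is uniform on the whole cube. Its two transcript laws have total variation distance at least $0.2$. Pinsker's inequality and [24] give $0.08\le\rho^2L\le0.025$, a contradiction. $\blacksquare$
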